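\documentclass[12pt]{article}
\usepackage[english]{babel}
\usepackage{amsfonts,amsmath,amsthm,a4wide}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\newcommand{\tr}[1]{\text{Tr}\left(#1\right)}
\newcommand{\CC}{{\mathbb C}}
\newcommand{\PP}{{\mathbb P}}
\newcommand{\MM}{{\mathcal M}}
\newcommand{\KK}{{\mathcal K}}
\newcommand{\II}{{\mathcal I}}
\newcommand{\LL}{{\mathcal L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\EE}[1]{{\mathbb E}\left(#1\right)}
\newcommand{\bra}[1]{\langle #1 |}
\newcommand{\ket}[1]{| #1 \rangle}

\begin{document}

\title{Finite-dimensional quantum filters are robust\\ unless fidelity can stay at zero}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The fidelity between a quantum trajectory and its filter is a sub-martingale. We prove a strong form of this property in finite dimension. Suppose that the mean fidelity after a fixed number of steps has a positive lower bound, uniform over initial states, estimates, feedback laws and resets. Then the mean infidelity contracts exponentially, and a model error $\eps$ per step adds only $O(\eps)$ to the mean estimation error at any time. The constants do not depend on the dimension. For a finite set of instruments, the hypothesis fails only if the filter can stay orthogonal to the state forever. For one instrument with invertible effects, the smallest worst-case asymptotic error over all estimators is of order $\eps$, $\eps\ln(1/\eps)$ or $1$. In the middle case the usual filter is stable, yet its worst-case error is maximal for every $\eps>0$. For homodyne detection, stability and a unique stationary state together characterize convergence from every initial estimate, and they imply robustness.
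\end{abstract}

\section{Introduction}

A quantum filter~\cite{belavkin} uses measurement outcomes to update an estimate $\hat\rho_k$ of the state $\rho_k$ of a monitored system. It needs an initial estimate and a model, and in practice both are wrong. Rouchon~\cite{rouchon} proved that, with an exact model, the fidelity $F(\rho_k,\hat\rho_k)$ is a sub-martingale (see~\cite{somaraju,apr} for detection errors and continuous time). His theorem allows any initial estimate, feedback, and resets after outcomes that the filter had ruled out. It does not say when the fidelity tends to one.

Convergence is known under observability~\cite{vanhandel}. For perfect measurements it is known under purification~\cite{abp}, with an exponential rate~\cite{bagg}. For imperfect measurements and irreducible channels, a necessary and sufficient condition is given in~\cite{abbp}. These stability results concern an exact model and absolutely continuous initial conditions, typically a full-rank estimate. Two questions remain. The first, considered in~\cite{diosi}, is convergence from an \emph{arbitrary} estimate.\footnote{For pure states, perfect measurements, and invertible, strongly irreducible and proximal Kraus operators, this is covered by the theory of random matrix products~\cite{glp}.} The second, which motivates the study of stability in~\cite{vanhandel}, is whether small model errors accumulate over time. As far as we know, neither has a general answer in the literature.

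Stability does not settle them. Consider the qubit measurement
\begin{equation}\label{eq:example}
M_1=\tfrac15\begin{pmatrix}4&0\\0&3\end{pmatrix},\qquad
M_2=\tfrac15\begin{pmatrix}0&4\\3&0\end{pmatrix}.
\end{equation}
It purifies, and its Kraus map has a globally attracting state of full rank. Its filter is therefore exponentially stable. Yet the two basis vectors remain orthogonal along every record. We will see that an arbitrarily weak unmodelled noise then ruins the filter, even if the initial state is known exactly.

The contribution of this note is to show that such orthogonality is the only obstruction. The main step is theorem~\ref{thm:main}: any uniform positive lower bound on the mean fidelity at a fixed time, however small, forces exponential contraction. It yields bounds on the effect of model errors that are uniform in time and dimension (theorem~\ref{thm:robust}). For a finite set of instruments it answers both questions by one necessary and sufficient condition (theorem~\ref{thm:alt}). For one instrument with invertible effects, theorem~\ref{thm:three} gives the optimal order of the worst-case error among all estimators, with a recursive filter that attains it. Theorem~\ref{thm:diff} answers the first question for homodyne detection and gives robustness there too. All systems are finite dimensional.

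For classical filters, time-uniform robustness is usually derived from strong positivity of the transition kernel~\cite{lo,cvh}. The closest analogue of theorem~\ref{thm:main} that we know is~\cite{my}. For an arbitrary observation kernel it requires the rows of the transition kernel to overlap by more than $\tfrac12$, because conditioning can double the mean distance. Here any positive overlap is enough. Our proof combines the lifting of~\cite{rouchon} with Frenkel's formula for the relative entropy~\cite{frenkel}, which was applied to contraction coefficients of channels in~\cite{ht}. The order $\eps\ln(1/\eps)$ is familiar from the filtering of slowly switching classical chains~\cite{kz}.

Section~\ref{sec:setting} fixes the notation and introduces the basic coefficient. Sections~\ref{sec:exact} and~\ref{sec:perturbed} treat exact and perturbed models. Section~\ref{sec:nondeg} determines the optimal error, and section~\ref{sec:diff} treats homodyne detection. In section~\ref{sec:conclusion} we show that the obvious one-step form of theorem~\ref{thm:main} is false.

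\section{Instruments and quantum filters}\label{sec:setting}

Let $S=\CC^n$ with $n\geq2$. A state is a density matrix on $S$. An \emph{instrument} $\Phi$ is given by matrices $M_1,\ldots,M_m$ with $\sum_\mu M_\mu^\dag M_\mu=I$, and a partition of $\{1,\ldots,m\}$ into sets ${\mathcal P}_1,\ldots,{\mathcal P}_p$. For each outcome $\nu\in\{1,\ldots,p\}$, put
$$
\Phi_\nu(X)=\sum_{\mu\in{\mathcal P}_\nu}M_\mu XM_\mu^\dag,\qquad
N_\nu=\sum_{\mu\in{\mathcal P}_\nu}M_\mu^\dag M_\mu,\qquad
\MM_\nu(\rho)=\frac{\Phi_\nu(\rho)}{\tr{\Phi_\nu(\rho)}}.
$$
The instrument is \emph{non-degenerate} if all its effects $N_\nu$ are invertible. A \emph{model} is a set $\II$ of instruments with the same partition and with non-zero effects. The real state and its filter obey
\begin{equation}\label{eq:filter}
\rho_{k+1}=\MM_{\nu_k}(\rho_k),\qquad \hat\rho_{k+1}=\MM_{\nu_k}(\hat\rho_k),
\end{equation}
where
\begin{itemize}
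\item the instrument used at step $k$ is chosen in $\II$ by a \emph{feedback law}, which is any function of the record $w=(\nu_0,\ldots,\nu_{k-1})$;
\item $\nu_k=\nu$ with conditional probability $\tr{\Phi_\nu(\rho_k)}$;
\item if $\Phi_{\nu_k}(\hat\rho_k)=0$, the filter is \emph{reset}, as in~\cite{rouchon}, to $\MM_{\nu_k}(\xi)$. Here $\xi$ is any state with $\Phi_{\nu_k}(\xi)\neq0$, and it may depend on the record.
\end{itemize}
A \emph{run} is a choice of $\rho_0$, $\hat\rho_0$, feedback law and resets. The estimate after a record $w$ is denoted by $\sigma_w$. It is defined for every $w$, so feedback through the estimate is included. We write $|w|$ for the length of $w$ and $\Phi_w$ for the composition of the maps along $w$. Thus $\Phi_w(\hat\rho_0)$ is a non-negative multiple of $\sigma_w$.

What remains of a run after a record $w$ is again a run, and it stays one if the real state is replaced by any other state. We use this repeatedly. The maps along a continuation $v$ of $w$ are simply written $\Phi_v$.

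For $A\geq0$ and a state $\sigma$, let $F(A,\sigma)=\text{Tr}^2\big(\sqrt{\sqrt\sigma A\sqrt\sigma}\big)$, which is homogeneous of degree one in $A$. Let $D(\rho,\sigma)=\tfrac12\|\rho-\sigma\|_1$ and $R(\rho\|\sigma)=\tr{\rho\ln\rho-\rho\ln\sigma}$. We use the standard inequalities between states
\begin{equation}\label{eq:standard}
1-\sqrt F\leq D\leq\sqrt{1-F},\qquad 1-F\leq-\ln F\leq R.
\end{equation}
Put $F_k=F(\rho_k,\hat\rho_k)$ and $D_k=D(\rho_k,\hat\rho_k)$. By~\cite{rouchon}, $F_k$ is a sub-martingale in every run, so it converges almost surely. Our basic coefficient is
\begin{equation}\label{eq:kappa}
\kappa_\ell=\inf_{\text{runs}}\EE{F_\ell}
=\inf_{\text{runs}}\ \sum_{|w|=\ell}F\big(\Phi_w(\rho_0),\sigma_w\big).
\end{equation}

For example, suppose that each step ends with a fixed Kraus map, any two outputs of which have fidelity at least $\kappa$. Then $\kappa_1\geq\kappa$, whatever the measurements and the feedback. For a classical finite hidden Markov model whose transition matrix satisfies $\sum_j\min(P_{ij},P_{i'j})\geq a$ for all $i,i'$, this gives $\kappa_1\geq a^2$.

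\section{The exact-model case.}\label{sec:exact}

\begin{thm}\label{thm:main}
Take any model and any $\ell\geq1$. In every run and for every $k$,
\begin{equation}\label{eq:main}
1-\EE{F_k}\ \leq\ 8\,(j+1)\,(1-\kappa_\ell)^j\,(1-F_0),\qquad j=\lfloor k/(3\ell)\rfloor .
\end{equation}
\end{thm}

The proof has two stages. Relative entropy contracts over every block of $\ell$ steps, but it may be infinite, and it is not controlled by $1-F_0$. We therefore begin by splitting a purification of the real state into two vectors. One is obtained from a purification of the estimate by acting on the auxiliary space only. The other is a remainder, which we treat as a real state in its own right. By~\eqref{eq:kappa}, each block lets us transfer a fixed fraction of the remainder to the first vector. The relative entropy of the first vector can then be bounded, and the second stage contracts it. We start with the entropy inequality.

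\begin{lem}\label{lem:entropy}
In every run with $R(\rho_0\|\hat\rho_0)<\infty$,
$$\EE{R(\rho_\ell\|\hat\rho_\ell)}\leq\sqrt{1-\kappa_\ell}\;R(\rho_0\|\hat\rho_0).$$
\end{lem}

\begin{proof}
For a Hermitian $X$ with positive and negative parts $X_\pm\geq0$, put
$$g(X)=\min\{\tr{X_+},\tr{X_-}\}.$$
For states $\alpha,\gamma$ and $a,b\geq0$, we have $g(a\alpha-b\gamma)\leq\min(a,b)\,D(\alpha,\gamma)$. Indeed, if $a\leq b$, then $a\alpha-b\gamma\leq a(\alpha-\gamma)$, and $X\mapsto\tr{X_+}$ is monotone. The other case follows from $g(-X)=g(X)$.

Any Hermitian $X$ is, up to sign, $a\alpha-b\gamma$ with $a=g(X)\leq b$. Consider a run with the given feedback law, real state $\alpha$ and estimate $\gamma$. Write $\Phi_w(\alpha)=p_w\alpha_w$ and $\Phi_w(\gamma)=q_w\gamma_w$, where $\alpha_w$ and $\gamma_w$ are its real state and estimate. By~\eqref{eq:standard}, \eqref{eq:kappa} and concavity of the square root,
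\begin{equation}\label{eq:g}
\sum_{|w|=\ell}g(\Phi_w(X))\leq a\sum_{|w|=\ell}p_wD(\alpha_w,\gamma_w)\leq\sqrt{1-\kappa_\ell}\;g(X).
\end{equation}

Frenkel's formula~\cite{frenkel}, in the form given in~\cite{ht}, states that for any two states
$$
R(\rho\|\sigma)=\int_1^\infty\Big(\tfrac1t\tr{(\rho-t\sigma)_+}+\tfrac1{t^2}\tr{(\sigma-t\rho)_+}\Big)dt .
$$
Replace $t$ by $1/t$ in the second term, use $\tr{\rho-t\sigma}=1-t$, and rescale. This gives, for all $a,b>0$,
\begin{equation}\label{eq:frenkel}
a\,R(\rho\|\sigma)=\int_0^\infty g(a\rho-tb\sigma)\,\frac{dt}t .
\end{equation}
Since $R(\rho_0\|\hat\rho_0)<\infty$, the relation $\Phi_w(\rho_0)\neq0$ implies $\Phi_w(\hat\rho_0)\neq0$. The lemma follows by integrating~\eqref{eq:g}, with $X=\rho_0-t\hat\rho_0$, against $dt/t$.
\end{proof}

\begin{proof}[Proof of theorem~\ref{thm:main}]
Write $\kappa=\kappa_\ell$ and $\theta=\sqrt{1-F_0}$.

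\emph{The lifting.} Let $Q$ be an auxiliary space of finite dimension at least $n$. For $\psi\in S\otimes Q$, put $[\psi]=\text{Tr}_Q\ket\psi\bra\psi$. Let $\sigma=[\phi]$ be a state. The vectors whose reduced operator is a multiple of $\sigma$ form a cone. Its elements are the $cU\phi$, with $c\geq0$ and $U$ unitary on $Q$. Let $d(\psi,\sigma)$ be the distance from $\psi$ to this cone. It is $1$-Lipschitz in $\psi$. Uhlmann's theorem (\cite{nc}, theorem~9.4) says that $\max_U|\bra\psi U\ket\phi|^2=F([\psi],\sigma)$. Hence
\begin{equation}\label{eq:uhlmann}
d(\psi,\sigma)^2=\|\psi\|^2-F([\psi],\sigma),
\end{equation}
and a nearest point $cU\phi$ has $c^2=F([\psi],\sigma)$.

Put $V_\nu\psi=\sum_{\mu\in{\mathcal P}_\nu}(M_\mu\psi)\otimes\ket\mu$, and absorb the new factor $\CC^m$ into $Q$. The compositions $V_w$ satisfy
$$[V_w\psi]=\Phi_w([\psi]),\qquad \sum_{|w|=k}\|V_w\psi\|^2=\|\psi\|^2 .$$
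From now on $\psi$ purifies $\rho_0$, so that
\begin{equation}\label{eq:lift}
1-\EE{F_k}=\sum_{|w|=k}d(V_w\psi,\sigma_w)^2 .
\end{equation}
Since $V_w$ maps the cone of $\hat\rho_0$ into the cone of $\sigma_w$, this sum is at most $\theta^2$. This is the sub-martingale inequality of~\cite{rouchon}. It shows that we may assume $k=3j\ell$.

\emph{First stage.} For records of length $0,\ell,\ldots,j\ell$ we construct decompositions
\begin{equation}\label{eq:split}
V_w\psi=(a_wI+K_w)\phi_w+\chi_w ,
\end{equation}
where $[\phi_w]=\sigma_w$, $a_w\geq0$, and $K_w$ acts on $Q$ only. For the empty record, \eqref{eq:uhlmann} provides one with $a=\sqrt{F_0}$, $K=0$ and $\|\chi\|=\theta$.

Assume~\eqref{eq:split} for $w$ and let $|v|=\ell$. Put $s_{wv}=\|V_v\phi_w\|$, so that $\sum_vs_{wv}^2=1$. If $s_{wv}>0$, let $\phi_{wv}=V_v\phi_w/s_{wv}$. Otherwise a reset has occurred, and we let $\phi_{wv}$ be any purification of $\sigma_{wv}$. In both cases $V_v\phi_w=s_{wv}\phi_{wv}$. Write
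$$V_v\chi_w=c_{wv}U_{wv}\phi_{wv}+\chi_{wv},$$
where the first term is a point of the cone of $\sigma_{wv}$ nearest to $V_v\chi_w$. Since $V_vK_w=(K_w\otimes I)V_v$, we obtain~\eqref{eq:split} for $wv$ with
$$a_{wv}=s_{wv}a_w,\qquad K_{wv}=s_{wv}\,K_w\otimes I+c_{wv}U_{wv}.$$
By~\eqref{eq:uhlmann}, and by~\eqref{eq:kappa} applied to the real state proportional to $[\chi_w]$,
\begin{equation}\label{eq:transfer}
\|\chi_w\|^2-\sum_v\|\chi_{wv}\|^2=\sum_vc_{wv}^2=\sum_vF\big(\Phi_v([\chi_w]),\sigma_{wv}\big)\geq\kappa\|\chi_w\|^2 .
\end{equation}
Let $x_i^2=\sum_{|w|=i\ell}\|\chi_w\|^2$ and $y_i^2=\sum_{|w|=i\ell}\|K_w\|^2$, where $\|K_w\|$ is the operator norm. Then~\eqref{eq:transfer} and Minkowski's inequality give
$$x_{i+1}^2\leq(1-\kappa)x_i^2,\qquad y_{i+1}\leq y_i+(x_i^2-x_{i+1}^2)^{1/2}.$$
With the Cauchy--Schwarz inequality, we get
\begin{equation}\label{eq:xy}
x_j^2\leq(1-\kappa)^j\theta^2,\qquad y_j^2\leq j\,\theta^2 .
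\end{equation}

\emph{Second stage.} Let $|w|=j\ell$. Put $\zeta_w=(a_wI+K_w)\phi_w$ and $A_w=[\zeta_w]$. For $u\in S$ we have $\bra uA_w\ket u=\|(a_wI+K_w)(\bra u\otimes I)\phi_w\|^2$. Therefore
$$
t_-\sigma_w\leq A_w\leq t_+\sigma_w,\qquad t_-=\max(a_w-\|K_w\|,0)^2,\quad t_+=(a_w+\|K_w\|)^2 .
$$
So $g(A_w-t\sigma_w)$ vanishes outside $[t_-,t_+]$, and is at most $\min(t_+-t,\,t-t_-)$ inside. Write $A_w=b_w\alpha_w$ with $\alpha_w$ a state. If $b_w>0$, then by~\eqref{eq:frenkel}
$$
b_wR(\alpha_w\|\sigma_w)\leq\int_{t_-}^{t_+}\frac{\sqrt{(t_+-t)(t-t_-)}}t\,dt
=\frac\pi2\big(\sqrt{t_+}-\sqrt{t_-}\big)^2\leq2\pi\|K_w\|^2 .
$$
Continue the run after $w$ with real state $\alpha_w$, apply lemma~\ref{lem:entropy} to $2j$ successive blocks, and use $1-F\leq R$. This yields
\begin{equation}\label{eq:second}
\sum_{|v|=2j\ell}d(V_v\zeta_w,\sigma_{wv})^2\leq2\pi(1-\kappa)^j\|K_w\|^2 ,
\end{equation}
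which is also true if $b_w=0$.

Finally, $d(V_{wv}\psi,\sigma_{wv})\leq d(V_v\zeta_w,\sigma_{wv})+\|V_v\chi_w\|$. From~\eqref{eq:lift}, \eqref{eq:xy} and~\eqref{eq:second},
$$
\sqrt{1-\EE{F_{3j\ell}}}\leq\sqrt{2\pi}\,(1-\kappa)^{j/2}y_j+x_j\leq\big(1+\sqrt{2\pi j}\big)(1-\kappa)^{j/2}\theta .
$$
We conclude with $(1+\sqrt{2\pi j})^2\leq(1+2\pi)(1+j)\leq8(1+j)$.
\end{proof}

\section{The perturbed case.}\label{sec:perturbed}

The filter still follows~\eqref{eq:filter}. The outcomes and the real state are now produced, at each step, by an instrument $\Psi$ that differs from the instrument $\Phi$ used by the filter. It may depend arbitrarily on time and on the past record. We say that the \emph{model error is at most $\eps$} if, at each step,
$$
\tfrac12\sum_\nu\|\Psi_\nu(\rho)-\Phi_\nu(\rho)\|_1\leq\eps\qquad\text{for every state }\rho .
$$

\begin{thm}\label{thm:robust}
Assume $\kappa=\kappa_\ell>0$ and set $T=3\ell\,\lceil2\kappa^{-1}\ln(256/\kappa)\rceil$. If the model error is at most $\eps$, then, in every run and for every $k$,
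$$\EE{D_k}\leq2^{1-\lfloor k/T\rfloor}D_0+4T\eps .$$
If at each step $\Psi$ has Kraus operators $M'_\mu$, for the same partition, such that $\sum_\mu(M'_\mu-M_\mu)^\dag(M'_\mu-M_\mu)\leq\delta^2I$, then
$$\sqrt{1-\EE{F_k}}\leq2^{-\lfloor k/T\rfloor}\sqrt{1-F_0}+2T\delta .$$
\end{thm}

\begin{proof}
Since $j+1\leq2\kappa^{-1}e^{\kappa j/2}$, the factor in~\eqref{eq:main} is at most $\frac1{16}$ for $k=T$. In particular $\EE{D_T}\leq\frac14$ in every exact run.

For a state $\sigma$, put $|X|_\sigma=\frac12\|X-\tr X\sigma\|_1$. This is a semi-norm, bounded by $\|X\|_1$, and $|a\rho|_\sigma=aD(\rho,\sigma)$ for $a\geq0$. Write $\rho_0-\hat\rho_0=D_0(\alpha-\gamma)$ with states $\alpha,\gamma$. As $|\Phi_v(\hat\rho_0)|_{\sigma_v}=0$,
$$
\sum_{|v|=i}|\Phi_v(\rho_0)|_{\sigma_v}\leq D_0\sum_{|v|=i}\big(|\Phi_v(\alpha)|_{\sigma_v}+|\Phi_v(\gamma)|_{\sigma_v}\big).
$$
The right-hand side is at most $2D_0$ for every $i$, and at most $D_0/2$ for $i=T$.

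We have $\sum_\nu\|\Phi_\nu(X)\|_1\leq\|X\|_1$ for Hermitian $X$. Replacing $\Psi$ by $\Phi$ one step at a time therefore gives, for any state $\rho$ and any states $\sigma_v$,
\begin{equation}\label{eq:hybrid}
\tfrac12\sum_{|v|=i}\|\Psi_v(\rho)-\Phi_v(\rho)\|_1\leq i\eps,
\qquad
\sum_{|v|=i}|\Psi_v(\rho)|_{\sigma_v}\leq\sum_{|v|=i}|\Phi_v(\rho)|_{\sigma_v}+2i\eps .
\end{equation}
Hence $\EE{D_i}\leq2D_0+2T\eps$ for $i<T$. Conditioning on the record at time $k$, we also get $\EE{D_{k+T}}\leq\frac12\EE{D_k}+2T\eps$. Iteration proves the first bound.

For the second, let $V'_\nu$ be the liftings of $\Psi$. The isometries $\psi\mapsto\bigoplus_\nu V_\nu\psi$ and $\psi\mapsto\bigoplus_\nu V'_\nu\psi$ differ by at most $\delta$ in norm. Hence $\sum_{|v|=i}\|V'_v\psi-V_v\psi\|^2\leq(i\delta)^2$ for unit $\psi$. Put $e_k=\sqrt{1-\EE{F_k}}$. By~\eqref{eq:lift}, the Lipschitz property of $d$ and Minkowski's inequality, $e_i\leq e_0+T\delta$ for $i<T$, and $e_{k+T}\leq e_k/4+T\delta$. We iterate again.
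\end{proof}

\begin{thm}\label{thm:alt}
Let $\II$ be a finite model, or a compact set of non-degenerate instruments. The following statements are equivalent, the first three referring to the exact model.
\begin{enumerate}
\item[(a)] In every run, $F_k\to1$ almost surely.
\item[(b)] There is no run in which $F_k=0$ almost surely for all $k$.
\item[(c)] $\kappa_\ell>0$ for some $\ell$.
\item[(d)] There are $C$ and $\lambda<1$ such that $\EE{D_k}\leq C(\lambda^kD_0+\eps)$ for all $k$, all $\eps\geq0$ and all runs with model error at most $\eps$.
\end{enumerate}
\end{thm}

\begin{proof}
Theorem~\ref{thm:robust} gives (c)$\Rightarrow$(d). Taking $\eps=0$ and using the almost sure convergence of $F_k$ gives (d)$\Rightarrow$(a). Clearly (a)$\Rightarrow$(b).

To prove (b)$\Rightarrow$(c), describe a run by $\rho_0$ and, for each $w$, by $\sigma_w$ and the instrument $\Phi$ used after $w$. This is a point in a product of compact spaces. The constraints are
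$$
\Phi_\nu(\sigma_w)=\tr{\Phi_\nu(\sigma_w)}\sigma_{w\nu},\qquad \sigma_{w\nu}\in\{\MM_\nu(\xi):\Phi_\nu(\xi)\neq0\}.
$$
The first is closed. The second is redundant for non-degenerate instruments. It is closed for finite $\II$, because one may restrict $\xi$ to the compact set of states supported on $(\ker N_\nu)^\perp$, where $\MM_\nu$ is continuous. Thus the runs form a compact space.

On this space $\EE{F_\ell}$ is continuous, by the formula in~\eqref{eq:kappa}, and it is non-decreasing in $\ell$. If all $\kappa_\ell$ vanish, the sets $\{\EE{F_\ell}=0\}$ are compact, non-empty and nested. A common point contradicts~(b).
\end{proof}

\section{The non-degenerate case.}\label{sec:nondeg}

In this section the model is a single non-degenerate instrument $\Phi$. Every record then has positive probability, and there are no resets. Let $\mathcal O$ be the smallest complex space of matrices that contains $I$ and is invariant under the maps $X\mapsto M_\mu^\dag XM_{\mu'}$, with $\mu$ and $\mu'$ in the same ${\mathcal P}_\nu$. Two pure states $\alpha=\ket x\bra x$ and $\gamma=\ket z\bra z$ form an \emph{orthogonal pair} if $\bra zX\ket x=0$ for all $X\in\mathcal O$.

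Expanding $\tr{\Phi_w(\alpha)\Phi_w(\gamma)}$ as a sum of squares shows that this holds exactly when the normalized images $\alpha_w$ and $\gamma_w$ have orthogonal supports for every $w$. If two mixed states have the latter property, so do any two vectors in their respective supports. So the conditions of theorem~\ref{thm:alt} mean that there is no orthogonal pair, that is,
$$
{\mathcal O}x=\CC^n\qquad\text{for every }x\neq0 .
$$

This holds for every observable instrument, since $\mathcal O$ contains the effects of all records. For a detector that can report any $\mu$ as any outcome with positive probability, the orthogonal pairs are those of the Kraus map $\KK=\sum_\nu\Phi_\nu$, seen as an instrument with one outcome. By theorem~\ref{thm:alt}, the condition then says that $\KK$ has a globally attracting state.\footnote{For a Kraus map alone, the link between attraction and loss of orthogonality is known, see~\cite{srd}.}

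We now ask what can be done when the condition fails. An \emph{estimator} is any family of states $(\sigma_w)$ indexed by the records. It may depend on $\eps$. Its \emph{risk} is
$$
\limsup_{k\to\infty}\ \sup\ \EE{D(\rho_k,\sigma_{(\nu_0,\ldots,\nu_{k-1})})},
$$
where the supremum is over all $\rho_0$ and all real dynamics with model error at most $\eps$. Denote by $\omega_w$ the filter started at $I/n$. We call $\Phi$ \emph{stable} if this filter satisfies $\EE{D_k}\to0$ for every $\rho_0$ when the model is exact.

\begin{thm}\label{thm:three}
Let $\Phi$ be a non-degenerate instrument. Exactly one of the following cases occurs. The bounds hold for all small enough $\eps>0$, with constants $c,C>0$ depending on $\Phi$.
\begin{enumerate}
\item There is no orthogonal pair. The filter~\eqref{eq:filter} has risk at most $C\eps$ for every $\hat\rho_0$. Every estimator has risk at least $\eps/2$.
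\item There is an orthogonal pair and $\Phi$ is stable. The filter~\eqref{eq:filter} has risk $1$ for every $\hat\rho_0$. The modified filter
\begin{equation}\label{eq:modified}
\hat\rho_{k+1}=(1-\eps)\MM_{\nu_k}(\hat\rho_k)+\eps I/n,\qquad\hat\rho_0=I/n,
\end{equation}
has risk at most $C\eps\ln(1/\eps)$. Every estimator has risk at least $c\,\eps\ln(1/\eps)$.
\item $\Phi$ is not stable. Every estimator has risk at least $c$.
\end{enumerate}
\end{thm}

Example~\eqref{eq:example} belongs to case 2. The proof uses two lemmas and the instrument
$$
\tilde\Phi_\nu(X)=(1-\eps)\Phi_\nu(X)+\eps\,\tr{\Phi_\nu(X)}I/n ,
$$
which is within $\eps$ of $\Phi$ and has~\eqref{eq:modified} as its filter.

\begin{lem}\label{lem:noise}
Let $(\alpha,\gamma)$ be an orthogonal pair and $\rho_0=\hat\rho_0=\alpha$. Let the real system follow $\Phi$ for $k-i$ steps and then $\tilde\Phi$ for $i$ steps. The filter~\eqref{eq:filter} then satisfies $\EE{D_k}\geq(1-(1-\eps)^i)/n$.
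\end{lem}

\begin{proof}
Let $A_w$ be the real state multiplied by the probability of $w$. Put $z_w=0$ for $|w|=k-i$, and then
$$z_{w\nu}=(1-\eps)z_w\tr{\Phi_\nu(\gamma_w)}+\tfrac\eps n\tr{A_{w\nu}}.$$
Since $I\geq\gamma_{w\nu}$, induction gives $A_w\geq z_w\gamma_w$. At each step the sum of the $z_w$ is multiplied by $1-\eps$ and increased by $\eps/n$. It therefore equals $(1-(1-\eps)^i)/n$ at time $k$. The estimate $\alpha_w$ vanishes on the support of $\gamma_w$, so $|A_w|_{\alpha_w}\geq z_w$.
\end{proof}

With $i=k$, the lemma shows that the failure of robustness needs neither a wrong initial state nor a time-varying error. Any constant depolarizing noise suffices.

\begin{lem}\label{lem:zeroone}
If $\Phi$ is stable, then in every exact run $F_\infty=\lim F_k$ is almost surely $0$ or $1$, and $\PP(F_\infty=1)\geq F_0$.
\end{lem}

\begin{proof}
Write $\Phi_w(\rho_0)=p_w\rho_w$ and $\Phi_w(\hat\rho_0)=q_w\sigma_w$. By the triangle and Cauchy--Schwarz inequalities, and by stability,
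$$
\sum_{|w|=k}\sqrt{p_wq_w}\,D(\rho_w,\sigma_w)\leq\Big(\sum_wp_wD(\rho_w,\omega_w)\Big)^{1/2}+\Big(\sum_wq_wD(\sigma_w,\omega_w)\Big)^{1/2}\longrightarrow0 .
$$
Monotonicity of fidelity gives $\sum_w\sqrt{p_wq_w}\geq\sqrt{F_0}$. For fixed $\delta>0$, the records with $D(\rho_w,\sigma_w)>\delta$ contribute $o(1)$ to this last sum. The others contribute at most $\PP(D_k\leq\delta)^{1/2}$. Letting $k\to\infty$ and then $\delta\to0$ gives $\PP(F_\infty=1)\geq F_0$.

Applied after time $k$, this says that the conditional probability of $\{F_\infty=1\}$ is at least $F_k$. In the limit, the indicator of this event is at least $F_\infty$.
\end{proof}

\begin{proof}[Proof of theorem~\ref{thm:three}]
Without an orthogonal pair, theorem~\ref{thm:alt} gives stability and the upper bound of case 1. The three cases are thus exclusive.

\emph{Lower bound in case 1.} Consider two dynamics that are exact, except that after the last outcome the state is replaced with probability $\eps$ by a pure state. Take these two pure states orthogonal. The records have the same law and the two real states are at distance $\eps$. One of the two mean errors is therefore at least $\eps/2$.

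\emph{Case 3.} Let $(\sigma_w)$ have risk $r$, and take the exact model. We have $D(\rho_w,\omega_w)\leq D(\rho_w,\sigma_w)+D(\omega_w,\sigma_w)$. Since $\rho_0\leq I$, each record is at most $n$ times more likely from $\rho_0$ than from $I/n$. So the filter $\omega_w$ has asymptotic mean error at most $(n+1)r$. As $\Phi$ is not stable, this bounds $r$ from below.

\emph{Lower bound in case 2.} Choose $h\in(0,\frac12]$ with $N_\nu\geq hI$ for all $\nu$. Let $i$ be the largest integer with $i\eps\leq h^i$. It is of order $\ln(1/\eps)$. Compare the exact dynamics started at $\alpha$ with the dynamics of lemma~\ref{lem:noise}. Let $P$ and $P'$ be the laws of their records, and $\alpha_w$ and $\rho'_w$ their real states.

Given the first $k-i$ outcomes, a continuation has probability at least $h^i$ under $P$. By~\eqref{eq:hybrid}, its probability under $P'$ is larger by at most $i\eps$. Thus $P'\leq2P$. For any estimator, the sum of the two mean errors is then at least
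$$
\tfrac12\sum_wP'(w)D(\rho'_w,\alpha_w)\geq\frac{1-(1-\eps)^i}{2n}\geq\frac{i\eps}{4n}.
$$

\emph{The usual filter in case 2.} Fix $i$, and let the real system follow $\Phi$ from $\alpha$ up to time $k-i$. If $F_{k-i}\leq\frac12$, let it continue exactly. By lemma~\ref{lem:zeroone} and~\eqref{eq:standard}, this event contributes $o(1)$ to $\EE{1-D_k}$ as $k\to\infty$.

If $F_{k-i}>\frac12$, use for the last $i$ steps the maps
$$X\mapsto(1-\eps)\Phi_\nu(X)+\eps\,\tr{\Phi_\nu(X)}\gamma_{w\nu},$$
where $w$ is the current record. After a full record $w$, the real state is a mixture of $\alpha_w$ and $\gamma_w$. The weight of $\alpha_w$ has conditional mean $(1-\eps)^i$. The maps $\MM_\nu$ are Lipschitz, so $D(\alpha_w,\sigma_w)\leq C_iD_{k-i}$ for a constant $C_i$. By lemma~\ref{lem:zeroone}, the expectation of $D_{k-i}$ restricted to this event tends to zero.

Altogether $\EE{1-D_k}\leq(1-\eps)^i+o(1)$. Since $i$ is arbitrary, the risk is $1$.

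\emph{The modified filter.} We use exterior squares, as is done for perfect measurements in~\cite{bfpp}. Regard $\Phi_w$ as an operator on the Euclidean space of Hermitian matrices. Then $\|\wedge^2\Phi_w\|$ is the product $s_1s_2$ of its two largest singular values. The quantity
$$\Lambda_k(\Phi)=\sum_{|w|=k}\|\wedge^2\Phi_w\|^{1/2}$$
is sub-multiplicative in $k$ and continuous in $\Phi$.

We have $s_1\leq\tr{\Phi_w(I)}$. Fix a basis of the Hermitian matrices made of states $\rho^{(b)}$. Comparing $\Phi_w$ with the rank-one map $X\mapsto\tr{\Phi_w(X)}\omega_w$ gives $s_2\leq C\sum_b|\Phi_w(\rho^{(b)})|_{\omega_w}$. By the Cauchy--Schwarz inequality and stability,
$$\Lambda_k(\Phi)^2\leq Cn\sum_b\sum_{|w|=k}|\Phi_w(\rho^{(b)})|_{\omega_w}\longrightarrow0 .$$
Fix $k_0$ with $\Lambda_{k_0}(\Phi)<\frac12$. For small $\eps$ we then have $\Lambda_{jk_0}(\tilde\Phi)\leq2^{-j}$ for all $j$.

Let $\rho$ and $\sigma$ be the real state and the estimate~\eqref{eq:modified} at time $k-jk_0$. Then $\rho\leq(n/\eps)\sigma$. For $|v|=jk_0$, write $\tilde\Phi_v(\rho)=p_v\rho_v$ and $\tilde\Phi_v(\sigma)=q_v\sigma_v$ with states $\rho_v,\sigma_v$. Contracting the bivector $\tilde\Phi_v(\rho)\wedge\tilde\Phi_v(\sigma)$ with the trace gives $\pm p_vq_v(\rho_v-\sigma_v)$. The trace has Euclidean norm $\sqrt n$ and $\|\cdot\|_1\leq\sqrt n\|\cdot\|_2$, so
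$$2p_vq_vD(\rho_v,\sigma_v)\leq n\|\wedge^2\tilde\Phi_v\| .$$
Since $p_v\leq nq_v/\eps$ and $D\leq1$, we get $p_vD(\rho_v,\sigma_v)\leq n\eps^{-1/2}\|\wedge^2\tilde\Phi_v\|^{1/2}$. The real instruments are within $2\eps$ of $\tilde\Phi$. Hence, by~\eqref{eq:hybrid},
$$\EE{D_k}\leq n\eps^{-1/2}2^{-j}+4jk_0\eps .$$
It remains to take $j=\lceil\frac32\log_2(1/\eps)\rceil$.
\end{proof}

\section{The diffusive case.}\label{sec:diff}

Take a Hamiltonian $H$ on $\CC^n$, finitely many matrices $L_i$ and efficiencies $\eta_i\in[0,1]$. Let
$$\LL(X)=-\mathrm i[H,X]+\sum_i\Big(L_iXL_i^\dag-\tfrac12L_i^\dag L_iX-\tfrac12XL_i^\dag L_i\Big).$$
With $y$ a standard Wiener process, let $\Phi_t$ be the solution operator of
$$dX_t=\LL(X_t)\,dt+\sum_i\sqrt{\eta_i}\,\big(L_iX_t+X_tL_i^\dag\big)\,dy^i_t .$$
The following facts are standard (see~\cite{bg}). Almost surely $\Phi_t$ is completely positive, invertible and continuous in $t$. Its Wiener mean is $e^{t\LL}$. For a real initial state $\rho$, the law $\PP_\rho$ of the record has density $\tr{\Phi_t(\rho)}$ with respect to Wiener measure on $[0,t]$. The states $\rho_t$ and $\hat\rho_t$ are the normalized images of $\rho_0$ and $\hat\rho_0$ under $\Phi_t$. Given the past, the increments of the record after $t$ have law $\PP_{\rho_t}$. Stability is defined as before.

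\begin{thm}\label{thm:diff}
The following statements are equivalent.
\begin{enumerate}
\item[(a)] $F_t\to1$ almost surely for all $\rho_0$ and $\hat\rho_0$.
\item[(b)] The filter is stable and $\LL$ has a unique stationary state.
\item[(c)] There are $C,\lambda>0$ with $1-\EE{F_t}\leq Ce^{-\lambda t}(1-F_0)$ for all $\rho_0$, $\hat\rho_0$ and $t$.
\end{enumerate}
When they hold, there are $C',\lambda'>0$ such that $\EE{D_t}\leq C'(e^{-\lambda't}D_0+\eps)$ for all $t$, whenever the real values of $H$, $L_i$ and $\sqrt{\eta_i}$ are within $\eps\leq1$ of those used by the filter.
\end{thm}

Example~\eqref{eq:example} shows that (b) does not imply (a) for discrete outcomes. The proof adapts Furstenberg's argument on subspaces of maximal mass~\cite{furstenberg}. Continuity in time prevents these subspaces from being permuted.

\begin{proof}
Regard the increments of $y$ over a unit interval as one outcome. The proofs of lemma~\ref{lem:entropy} and theorems~\ref{thm:main} and~\ref{thm:robust} then apply, with Wiener integrals in place of sums. Indeed, there are no resets, and the necessary choices are measurable: Kraus operators can be read from the square root of the Choi matrix, and the unitaries $U_{wv}$ come from polar decompositions. The same applies to intervals of any length. In particular $F_t$ is a sub-martingale, and (c)$\Rightarrow$(a).

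Assume (a), which includes stability. If $X\neq0$ were a difference of two stationary states, then $X_+$ and $X_-$ would be stationary, because $e^{t\LL}$ is positive and preserves the trace. The Wiener mean of $\Phi_t(X_\pm)$ would be $X_\pm$. These two matrices would thus keep orthogonal supports, contradicting (a). Hence (b) holds.

Assume (b). We first show that all the laws $\PP_\rho$ are equivalent. Let $\PP_*=\PP_{I/n}$. The matrices $Z_t=\Phi_t^*(I)/\tr{\Phi_t(I/n)}$ are positive, have trace $n$ and form a $\PP_*$-martingale. Their limit $Z$ satisfies $d\PP_\rho=\tr{\rho Z}d\PP_*$. For a subspace $W$, put
$$\Pi_W=\int_{\{ZW=0\}}Z\,d\PP_*,\qquad\text{so that}\qquad\PP_\rho(ZW=0)=\tr{\rho\,\Pi_W}.$$
It is enough to prove that $\Pi_W=0$ for all $W\neq0$.

Suppose not, and let $r\geq1$ be the largest dimension of a subspace with $\Pi_W\neq0$. For distinct subspaces of dimension $r$, the events $\{ZW=0\}$ are almost surely disjoint. The traces of the corresponding $\Pi_W$ thus sum to at most $n$. So $\|\Pi_W\|$ attains its maximum $h>0$ over these subspaces on a finite non-empty set $\mathcal W$.

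Take $W\in\mathcal W$, with projector $P_W$, and let $W_t$ be the support of $\Phi_t(P_W)$. The injective map $\Phi_t$ sends operators supported on $W$ to operators supported on $W_t$, so $\dim W_t\geq r$. Let $Z'$ be the limit built from the increments after time $t$. Then $Z$ is a positive multiple of $\Phi_t^*(Z')$, so $ZW=0$ if and only if $Z'W_t=0$. Therefore
\begin{equation}\label{eq:harmonic}
\tr{\rho_0\Pi_W}=\EE{\tr{\rho_t\Pi_{W_t}}}\qquad\text{for all }\rho_0 .
\end{equation}
Choose $\rho_0$ so that the left-hand side equals $h$. Since $\|\Pi_{W_t}\|\leq h$, we get $W_t\in\mathcal W$ almost surely for every rational $t$. This also holds under Wiener measure, because the densities are positive. By continuity and $\dim W_t\geq r$, it holds for all $t$, and the sets $\{t:W_t=W'\}$, $W'\in\mathcal W$, are closed. As $[0,\infty)$ is connected, $W_t=W$ for all $t$.

Now~\eqref{eq:harmonic} says that $\LL^*(\Pi_W)=0$. The kernel of $\LL$ is spanned by stationary states, so it has dimension one, and the kernel of $\LL^*$ is $\CC I$. Thus $\Pi_W=hI$. This is impossible, since $\Pi_W$ vanishes on $W$. The laws are therefore equivalent.

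By stability, $D(\hat\rho_t,\omega_t)\to0$ in $\PP_{\hat\rho_0}$-probability, hence in $\PP_{\rho_0}$-probability. Also $D(\rho_t,\omega_t)\to0$ in $\PP_{\rho_0}$-probability. So $\EE{F_t}\to1$ for every initial pair. Moreover $\EE{F_t}$ is non-decreasing in $t$, and continuous in the pair by dominated convergence. Dini's theorem gives $\kappa_\ell>0$ for some integer $\ell$, and theorem~\ref{thm:main} gives (c).

Finally, let $\Psi_t$ be the solution operator with the real parameters. By Gronwall's lemma, the Wiener mean of $\|\Psi_t-\Phi_t\|$ is $O(\eps)$, uniformly for $t\leq1$. Theorem~\ref{thm:robust} gives the last claim at integer times. As in its proof, a further fraction of a step at most doubles the mean error and adds $O(\eps)$.
\end{proof}

\section{Concluding remarks}\label{sec:conclusion}

Theorems~\ref{thm:main} and~\ref{thm:robust} are close to optimal. Take $\Phi_1(X)=\kappa\,\tr X\ket0\bra0$ and $\Phi_2(X)=(1-\kappa)X$ with $0<\kappa<1$. Then $\kappa_1=\kappa$ and $1-\EE{F_k}=(1-\kappa)^k(1-F_0)$, so the exponent in~\eqref{eq:main} is sharp up to the factor $3$. If the real state is replaced by $\ket1\bra1$ with probability $\eps$ after each step, the mean error tends to $\eps/(\eps+\kappa-\eps\kappa)$. The dependence of $T$ on $\kappa$ is thus sharp up to the logarithm. We do not know whether this logarithm is needed. Nor have we classified the optimal risk of degenerate instruments.

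It is stated at the end of~\cite{rouchon} that relative entropy is not a super-martingale. In the example given there its initial value is infinite. When it is finite, the super-martingale property follows from the usual monotonicity of relative entropy, and lemma~\ref{lem:entropy} adds a contraction factor.

One might hope to replace theorem~\ref{thm:main} by the one-step inequality $1-\EE{F_1}\leq(1-\kappa_1)(1-F_0)$. This is false, even with any other factor smaller than one. Take $n=3$, an orthonormal basis $e_1,e_2,e_3$, and real unit vectors $u_1,u_2,u_3$ at mutual angles $2\pi/3$ in the plane of $e_1,e_2$. Consider the instrument with one outcome
$$
\Phi_1(X)=\sum_{i=1}^3\Big(\tfrac23\bra{u_i}X\ket{u_i}+\tfrac13\bra{e_3}X\ket{e_3}\Big)\ket{e_i}\bra{e_i}.
$$
Its output states are diagonal with entries at most $\frac23$. Each has at least two non-zero entries, so any two overlap, and $\kappa_1>0$ by compactness. Let $\rho_0$ and $\hat\rho_0$ be the pure states of the plane orthogonal to $u_3$ and to $u_1$, respectively. Their images are $\text{diag}(\frac12,\frac12,0)$ and $\text{diag}(0,\frac12,\frac12)$, and $F_1=F_0=\frac14$.

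\end{document}
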